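# A Short Convergence Proof for Sketched Newton Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched Newton Value Iteration (SNVI) solves a smoothed Bellman equation through small random sketches of the Newton system. Liu et al. (2024) show that the best of its first $n$ iterates has expected error $\mathcal O(n^{-1/2})$, under two star-convexity assumptions and a nondegeneracy condition on the sketches. We give a short, self-contained proof. Each direction solves its sketched system exactly, and every row of the Bellman Jacobian has bounded $\ell_1$ norm, so a large error forces a long step in mean square. This observation replaces both the confinement of the iterates to a ball and the spectral estimate on that ball. It also removes the stronger star-convexity assumption, makes the constant explicit, and yields linear convergence of the last iterate.

## Introduction

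Solving a discounted Markov Decision Process (MDP) amounts to finding the fixed point of its Bellman operator (Puterman 2014). After the maximum in this operator is smoothed, Newton's method applies (Kamanchi, Diddigi, and Bhatnagar 2021), at the price of one large linear system per iteration. The SNVI algorithm of Liu et al. (2024) keeps only $k$ random linear combinations of the $N$ equations. Their main result, Theorem 5, says that $\mathcal O(\epsilon^{-2})$ iterations give expected best-iterate error at most $\epsilon$ in the max-norm.

Their analysis follows Yuan, Lazaric, and Gower (2022). That route has four stages:

1. View the method as online stochastic gradient descent, and use star-convexity in expectation to bound the residual in a weighted norm that changes with the iterate.
2. Assume star-convexity for every realized sketch, so that the iterates stay in a ball.
3. Bound the spectrum of the weight matrix uniformly on that ball, so that the weight can be removed.
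4. Convert the residual into an error by contraction.

We keep the short calculations behind stages 1 and 4, and dispense with stages 2 and 3. The reason is easiest to see when the sketch selects $k$ states uniformly. A state with the largest residual is selected with probability $k/N$. When this happens, the direction solves the linearized equation of that state exactly. Up to a common scaling, the coefficients of this equation have absolute sum at most $1+\gamma$, where $\gamma$ is the discount factor. The direction must therefore be long, *wherever the iterate lies*.

This paper provides the following.

- **A shorter proof.** The convergence theorem follows from one expansion of a square and one chain of inequalities. Corollary 1 recovers Theorem 4, Lemma 3 and Theorem 5 of Liu et al. in their printed form, for general sketches.
- **Fewer assumptions and an explicit constant.** Star-convexity is needed only in expectation. The rate depends only on the step size, the discount factor and a coverage parameter of the sketch, which is $k/N$ for uniform sampling.
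- **A linear rate.** Liu et al. suggest that restarts might make SNVI converge linearly. Under their star-convexity assumption, the same proof shows that the unmodified algorithm already does.

## Related Work

The closest work is the Sketched Newton–Raphson analysis of Yuan, Lazaric, and Gower (2022). Our Lemma 1 is their descent calculation, which we reprove. They treat general nonlinear systems and obtain a linear rate under strong star-convexity. The proceedings text of Liu et al. (2024) states the MDP results without full proofs, so our comparison is with the route described above.

Viewing the direction as a projected Newton direction that solves the sketched system is the sketch-and-project idea (Gower and Richtárik 2015; Gower et al. 2019). Combining descent with an error bound to obtain a linear rate is also well established. It appears for randomized Kaczmarz methods (Strohmer and Vershynin 2009), averaged operators (Bauschke, Noll, and Phan 2015), and random iterations (Hermer, Luke, and Sturm 2019; Yang et al. 2026). Gower, Lorenz, and Winkler (2024) analyze nonlinear Kaczmarz methods under convexity or a local tangential cone condition.

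The stochastic-matrix structure of the smooth Bellman Jacobian is used for unsketched Newton methods by Kamanchi, Diddigi, and Bhatnagar (2021) and Li et al. (2023). Our contribution is to apply it to the sketched equation in the max-norm, where it gives a global error bound for SNVI directly.

## Preliminaries

Consider an MDP with $N$ states, a finite action set $\mathcal A$, rewards $r_{sa}$, transition distributions $P_{sa}\in\mathbb R^N$, and discount factor $\gamma\in[0,1)$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and $\dagger$ for the Moore–Penrose pseudoinverse.

**The Smooth Bellman Operator.** For a smoothing parameter $\beta>0$ and a relaxation parameter $w>0$, let

$$
T_\beta(v)_s=\frac1\beta\log\sum_{a\in\mathcal A}e^{\beta(r_{sa}+\gamma P_{sa}^\top v)},
\qquad F(v)=w\,(v-T_\beta(v)).
$$

The Jacobian of $T_\beta$ is $\gamma P(v)$, where row $s$ of $P(v)$ is a softmax average of the vectors $P_{sa}^\top$. Thus $P(v)$ is row-stochastic. It follows that $T_\beta$ is a $\gamma$-contraction in the max-norm, and $F$ has a unique zero $v^*$. Write $J(v)=w(I-\gamma P(v))$ for the Jacobian of $F$. The triangle inequality gives, for all $v$ and $x$,

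$$
\|F(v)\|_\infty\ge w(1-\gamma)\|v-v^*\|_\infty, \tag{1}
$$

$$
w(1-\gamma)\|x\|_\infty\le\|J(v)x\|_\infty\le w(1+\gamma)\|x\|_\infty. \tag{2}
$$

In particular, $J(v)$ is invertible.

## Sketched Newton Value Iteration

### The SNVI Algorithm

Fix $v_0\in\mathbb R^N$ and a step size $\alpha\in(0,1)$. For a sketch $S\in\mathbb R^{N\times k}$, define

$$
H_S(v)=S\big(S^\top J(v)J(v)^\top S\big)^\dagger S^\top .
$$

At iteration $t$, SNVI draws a fresh sketch $S_t$ from a distribution $\mathcal D_{v_t}$ and sets

$$
v_{t+1}=v_t-\alpha d_t,\qquad d_t=J(v_t)^\top H_{S_t}(v_t)F(v_t).
$$

This is update (10) of Liu et al., with their $\nabla F$ read as the transposed Jacobian, as their gradient form (11) requires. We write $e_t=v_t-v^*$, and $\mathbb E_t$ for expectation over $S_t$ given the past.

Drop the index $t$ for a moment and put $A=S^\top J$. Then

$$
J^\top H_SJ=A^\top(AA^\top)^\dagger A=:\Pi \tag{3}
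$$

is the orthogonal projector onto the row space of $A$, and $d=\Pi J^{-1}F$. Since $A\Pi=A$ and $\Pi^\top\Pi=\Pi$, we have

$$
S^\top Jd=S^\top F,\qquad \|d\|^2=F^\top H_SF. \tag{4}
$$

By (2) and (3), $H_S(v)$ is uniformly bounded. Hence each $v_t$ is a bounded random vector, and all expectations below are finite.

### Convergence Analysis

Let $f_t(x)=\frac12\|F(x)\|^2_{\mathbb E_t[H_{S_t}(v_t)]}$. We use the first assumption of Liu et al. unchanged.

**Assumption 1 (Star-Convexity).** At every iterate,
$$f_t(v^*)\ge f_t(v_t)+\langle\nabla f_t(v_t),v^*-v_t\rangle.$$

Their second assumption, which we call *pathwise star-convexity*, imposes this inequality for every realized $H_{S_t}(v_t)$ in place of its mean.

**Lemma 1.** *Under Assumption 1,*

$$
\mathbb E_t\|e_{t+1}\|^2\le\|e_t\|^2-\alpha(1-\alpha)\,\mathbb E_t\|d_t\|^2. \tag{5}
$$

*Proof.* We have $f_t(v^*)=0$ and $\nabla f_t(v_t)=\mathbb E_td_t$, while (4) gives $f_t(v_t)=\frac12\mathbb E_t\|d_t\|^2$. So Assumption 1 says that $2\,\mathbb E_t\langle d_t,e_t\rangle\ge\mathbb E_t\|d_t\|^2$. Substitute this into the expansion of $\mathbb E_t\|e_t-\alpha d_t\|^2$. ∎

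It remains to show that $d_t$ is long. We measure how much of a vector $x$ a sketch sees by

$$
\nu_S(x)=\min\{\|y\|_\infty: S^\top y=S^\top x\}.
$$

A distribution of sketches has **coverage** $\rho\in(0,1]$ if $\mathbb E\,\nu_S(x)^2\ge\rho\|x\|_\infty^2$ for every $x$. This property does not involve the MDP.

For example, if $S$ selects a set $B$ of states, then $\nu_S(x)=\max_{s\in B}|x_s|$. One may then take $\rho=\min_s\Pr(s\in B)$, which is $k/N$ for a uniform $k$-subset. For general sketches, Lemma 2 below derives coverage from the invertibility hypothesis of Liu et al.

**Theorem 1.** *Suppose that Assumption 1 holds and every $\mathcal D_{v_t}$ has coverage $\rho$. Put*

$$
c=\alpha(1-\alpha)\,\rho\left(\frac{1-\gamma}{1+\gamma}\right)^2 .
$$

*Then, for every $n\ge1$,*

$$
\mathbb E\Big[\min_{0\le t<n}\|e_t\|_\infty\Big]\le\frac{\|e_0\|}{\sqrt{cn}}
\qquad\text{and}\qquad
\mathbb E\|e_n\|^2\le\Big(1-\frac cN\Big)^n\|e_0\|^2 .
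$$

*Proof.* By (4), the vectors $J(v_t)d_t$ and $F(v_t)$ have the same sketch. Using (1), coverage, this fact, and (2), in that order, we obtain

$$
\begin{aligned}
\rho w^2(1-\gamma)^2\|e_t\|_\infty^2
&\le\rho\|F(v_t)\|_\infty^2
\le\mathbb E_t\,\nu_{S_t}(F(v_t))^2\\
&\le\mathbb E_t\|J(v_t)d_t\|_\infty^2
\le w^2(1+\gamma)^2\,\mathbb E_t\|d_t\|^2 .
\end{aligned} \tag{6}
$$

Therefore (5) gives

$$
\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-c\,\mathbb E\|e_t\|_\infty^2. \tag{7}
$$

Summing over $t<n$ yields $cn\,\mathbb E\min_{t<n}\|e_t\|_\infty^2\le\|e_0\|^2$, and Jensen's inequality gives the first bound. Substituting $\|e_t\|_\infty^2\ge\|e_t\|^2/N$ into (7) gives the second. ∎

### Recovering the Original Statements

Liu et al. assume that the positive semidefinite matrix $\mathbb E[H_S(v)]$ is invertible. This implies coverage.

**Lemma 2.** *If $\mathbb E_{S\sim\mathcal D}[H_S(v)]\succeq\mu I$ for some $\mu>0$ and a single point $v$, then $\mathcal D$ has coverage $\mu w^2(1-\gamma)^2/N$.*

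*Proof.* Let $y$ attain $\nu_S(x)$. Since $S^\top y=S^\top x$, relations (3) and (2) give

$$
x^\top H_S(v)x=y^\top H_S(v)y\le\|J(v)^{-1}y\|^2\le\frac{N\,\nu_S(x)^2}{w^2(1-\gamma)^2}.
$$

The expectation of the left side is at least $\mu\|x\|_\infty^2$. ∎

For a fixed distribution, invertibility at one point therefore suffices for the whole run. If the distribution varies with the iterate, invertibility must be understood uniformly, with one $\mu$ for all iterates. Example 1 shows that the theorem is false without some such uniformity.

**Remark 1.** The uniform condition includes the setting in which $v\mapsto\mathbb E_{S\sim\mathcal D_v}[H_S(v)]$ is continuous and everywhere invertible, and pathwise star-convexity holds. There the proof of Lemma 1 applies without expectations. So the iterates stay in the ball $\|v-v^*\|\le\|e_0\|$, on which the least eigenvalue has a positive minimum.

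**Corollary 1 (Theorem 4, Lemma 3 and Theorem 5 of Liu et al.).** *Under Assumption 1, for every $n\ge1$,*

$$
\mathbb E\Big[\min_{t<n}\|F(v_t)\|^2_{\mathbb E_t[H_{S_t}(v_t)]}\Big]\le\frac{\|v_0-v^*\|^2}{n\alpha(1-\alpha)}. \tag{8}
$$

*If the invertibility hypothesis also holds, there is $\lambda>0$ such that, for every $n\ge1$,*

$$
\lambda\,\mathbb E\Big[\min_{t<n}\|F(v_t)\|_\infty^2\Big]\le\frac{\|v_0-v^*\|^2}{n\alpha(1-\alpha)}. \tag{9}
$$

*When $w\le1$, this $\lambda$ can be chosen so that, for every $\epsilon>0$,*

$$
n\ge\frac{\|v_0-v^*\|^2}{\lambda\alpha(1-\alpha)(w-w\gamma)\epsilon^2}
\quad\Longrightarrow\quad
\mathbb E\Big[\min_{t<n}\|v_t-v^*\|_\infty\Big]\le\epsilon. \tag{10}
$$

*Proof.* By (4), the quantity minimized in (8) is $\mathbb E_t\|d_t\|^2$, so (8) follows by taking expectations in (5) and summing. Lemma 2 supplies a coverage $\rho$. Then (6) and (8) give (9) for every positive $\lambda\le\lambda_0:=\rho/(w^2(1+\gamma)^2)$. For $w\le1$, take $\lambda=w(1-\gamma)\lambda_0\le\lambda_0$. The denominator in (10) is then $c\epsilon^2$, and Theorem 1 applies. ∎

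## Examples

Two examples explain how the original statement must be read. Both have two states, one action, zero rewards, and sketches that select a single state. Thus $v^*=0$ and $F$ is linear, so both star-convexity assumptions hold and $\|v_t\|$ is nonincreasing.

**Example 1 (Varying distributions require uniformity).** Take $\gamma=0$, $\alpha=\frac12$ and $v_0=(1,0)$. At $v=(x,y)$, select the first state with probability $x^4/2$ if $0<|x|\le1$, and with probability $\frac12$ otherwise. Then $\mathbb E[H_S(v)]$ is invertible everywhere. The coordinate $x$ is halved when the first state is selected, and is unchanged otherwise.

Let $\delta=2^{-j}$ and $n=\delta^{-4}$. For the error to fall below $\delta$ within $n$ steps, the first state must be selected while $x=\delta$. By a union bound, this has probability at most $n\delta^4/2=\frac12$. The expected best error is therefore at least $\frac12n^{-1/4}$, which rules out an $\mathcal O(n^{-1/2})$ bound.

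**Example 2 (The factor $(1-\gamma)^2$ is necessary).** Let the transition swap the two states, sample uniformly, and take $v_0=(1,1)$ and $w\le1$. Then

$$
\mathbb E[H_S]=\frac{I}{2w^2(1+\gamma^2)},\qquad
\mathbb E\,v_n=\Big(1-\frac{\alpha(1-\gamma)^2}{2(1+\gamma^2)}\Big)^nv_0 .
$$

For $t<n$ we have $\|v_t\|_\infty\ge\|v_n\|/\sqrt2\ge\frac12\langle v_n,v_0\rangle$. By Bernoulli's inequality, the expected best error is at least $1-n(1-\gamma)^2/2$. Accuracy $\frac12$ thus requires $n\ge(1-\gamma)^{-2}$, which matches the dependence on $1-\gamma$ in Theorem 1.

Here (8) implies (9) with $\lambda=\frac14$ for every $\gamma$, whereas (10) fails for that $\lambda$ as $\gamma\to1$. So (10) cannot be asserted for *every* $\lambda$ satisfying (9). The unspecified constant must absorb a further factor, as it does in Corollary 1.

## Conclusion

The convergence of SNVI rests on two facts. Star-convexity turns step length into progress, and the sketched Bellman equation bounds the step length below by the error. With uniform sampling and $\alpha=\frac12$, the resulting guarantee is

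$$
\mathbb E\|v_n-v^*\|^2\le\Big(1-\frac{k(1-\gamma)^2}{16N^2}\Big)^n\|v_0-v^*\|^2 .
$$

The rate does not depend on $\beta$, $w$, the rewards or the number of actions. It is slower per iteration than the rate of ordinary value iteration. Like the original theorem, it concerns the fixed point of the smoothed operator and is conditional on Assumption 1. We do not determine whether that assumption can be removed.
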